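# Clustering Logconcave Mixtures at a Separation Independent of the Largest Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that classifies every point of a sample from a mixture of arbitrary logconcave distributions in $\mathbb R^n$, in time polynomial in $n$, the number of components, and the inverse of the smallest mixing weight $\varepsilon$. Fix an integer $d\ge0$ and a number $\gamma>0$. Each pair of means has to be separated along some direction by the sum of two terms. One is a logarithmic number of standard deviations *in that direction*. The other is $\varepsilon^{-\gamma}$ times the $(d+1)$st principal standard deviation of the *thinner* component. Thus every component may be arbitrarily long in $d$ directions of its own. Earlier polynomial-time guarantees for general logconcave mixtures require a separation that grows with the largest variance of both components. We also show that, for low-degree tests, the exponent in the sample size must grow as $\gamma\to0$.

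**Key words.** logconcave distributions, mixture models, clustering, semidefinite programming

**AMS subject classifications.** 62H30, 68Q32, 68T05

## 1. Introduction

A mixture model describes data that come from several sources whose labels have been lost. We are given $N$ independent samples from $F=\sum_{i=1}^k w_iF_i$, where the $F_i$ are unknown distributions on $\mathbb R^n$ and the unknown weights $w_i$ are at least $\varepsilon$. The task is to group the samples by source, with failure probability at most $\delta$. We assume only that each $F_i$ has a logconcave density. Gaussians and uniform distributions on convex bodies are examples.

The task is well posed once every two components are far apart in *some* direction, measured against their spread in that direction. Known efficient algorithms ask for much more. They measure the distance between the means $\mu_i,\mu_j$ against $\sigma_i+\sigma_j$, where $\sigma_i^2$ is the largest variance of $F_i$ in *any* direction. One long axis, however irrelevant to the classification, is enough to void such a guarantee. In this paper we remove the dependence on any fixed number of long axes per component. We first review what is known.

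### 1.1. Earlier theoretical work

Kannan, Salmasian, and Vempala [16] showed that spectral projection classifies a logconcave mixture when
$$|\mu_i-\mu_j|\ge 2^{11}(\sigma_i+\sigma_j)\frac{k^{3/2}}{\varepsilon^2}\log^2\frac{Nk}{\delta}.$$
They observed that their method cannot avoid the largest variances, and asked whether a smaller separation can be handled. Achlioptas and McSherry [1] improved the dependence on $k$ and $\varepsilon$. Diakonikolas, Kane, Lee, and Pittas [11] reached $O((\sigma_i+\sigma_j)\varepsilon^{-1/2})$ assuming only bounded covariances. Their clustering is approximate, and for general weights it may subdivide a component.

Higher moments reduce the power of $\varepsilon$. The sum-of-squares algorithms of Hopkins and Li [15] and Kothari and Steinhardt [17] work at separation $O(\varepsilon^{-\gamma}\max_l\sigma_l)$, for any fixed $\gamma>0$, if the moments of the components have suitable certificates. Storozhenko [24] proved that every logconcave distribution has them. For a fixed degree this also follows from [17] and the recent proof of the KLS conjecture (see [5]). Li and Liu [20] obtain a polylogarithmic separation when the components are translates of one Poincaré distribution.

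Another line of work uses directional variances. Brubaker and Vempala [6] cluster two Gaussians separated by a hyperplane, and $k$ Gaussians under a stronger condition involving a $(k-1)$-dimensional subspace. Under pairwise conditions alone, there are algorithms for Gaussians [23, 3, 9, 7] and for certain other families [4], but the exponent of their running time grows with $k$. For statistical query algorithms this growth is unavoidable [13].

### 1.2. New results

Let $\sigma_{i,v}^2$ be the variance of $F_i$ along a unit vector $v$, and let $\tau_i^2$ be the $(d+1)$st largest eigenvalue of its covariance matrix. Our main result, Theorem 3, classifies all the samples in polynomial time if each pair $i\ne j$ has a unit vector $v$ with
$$|v\cdot(\mu_i-\mu_j)|\ \ge\ C\Big(\varepsilon^{-\gamma}\min(\tau_i,\tau_j)+(\sigma_{i,v}+\sigma_{j,v})\log\frac N\delta\Big).\tag{1}$$
The constant $C$ and the exponent of the running time depend only on $d$ and $\gamma$. The algorithm is not told $k$, the directions, or any of the variances.

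Already for $d=0$, condition (1) replaces the $\max_l\sigma_l$ of [15, 17, 24] by $\min(\sigma_i,\sigma_j)$, apart from the directional term needed for exact classification. For $d\ge1$ the largest variances drop out. Suppose, for instance, that the covariances are $I+A_iA_i^T$ with unrelated matrices $A_i$ of rank $d$. Then it suffices that the flats $\mu_i+\operatorname{range}(A_i)$ be at pairwise distance of order $\varepsilon^{-\gamma}+\log(N/\delta)$, no matter how large the $A_i$ are.

**Table 1.** *Comparison of algorithms that are polynomial in $n$, $k$, and $1/\varepsilon$. Logarithmic factors are omitted.*

| Authors | Separation | Method |
|---|---|---|
| Kannan, Salmasian, Vempala [16] | $(\sigma_i+\sigma_j)k^{3/2}\varepsilon^{-2}$ | spectral projection |
| Achlioptas, McSherry [1] | $(\sigma_i+\sigma_j)(\varepsilon^{-1/2}+\mathrm{poly}(k))$ | spectral projection |
| Diakonikolas et al. [11] | $(\sigma_i+\sigma_j)\varepsilon^{-1/2}$ | list decoding |
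| [15, 17] with [24] | $\varepsilon^{-\gamma}\max_l\sigma_l$ | sum of squares |
| This paper | $\varepsilon^{-\gamma}\min(\tau_i,\tau_j)+\sigma_{i,v}+\sigma_{j,v}$ | flats and seminorms |

Both terms in (1) have a reason. The second is needed for exact classification even of two Laplace distributions on a line. Theorem 5 gives evidence that the factor $\varepsilon^{-\gamma}$ cannot be made subpolynomial in polynomial time. Our sample size is a larger polynomial than that of [16], which is nearly linear in $n$. Theorem 5 indicates that this too is unavoidable when $\gamma<1/2$.

The proof has two main ideas. The first is a way to find the long axes of a component before any point has been classified. A flat through $d+1$ sample points finds them with error about $\sqrt n\,\tau_i$. If the current error is $K\tau_i$, then after projecting the flat away, the component has pieces of mass about $K^{-d}$ that are narrow in every direction. Locating $d+1$ such pieces reduces $K$ to $\sqrt K$, with probability $K^{-O(1)}$. The product of these probabilities over all the steps is still inverse polynomial.

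The second idea is a way to recognize a correct guess. Each guess is turned into a symmetric convex set. By logconcavity, a set that cuts through a component gains mass when it is dilated, and this can be tested.

We borrow several ingredients. The relaxation of moments in section 2 is that of [15, 17]. Fitting flats through a few sample points is familiar from projective clustering [8]. Removing the smallest component first goes back to [2], and [11] prunes a list of candidates in order of scale.

### 1.3. Notation

The covariance matrix of $F_i$ is $\Sigma_i$. We write $\lambda_l(\cdot)$ for the $l$th largest eigenvalue, so that $\tau_i^2=\lambda_{d+1}(\Sigma_i)$. The *thinnest* of several components is one with the least $\tau_i$. For matrices, $\|\cdot\|$ is the spectral norm. If a convex set $B$ is symmetric about a given point, $uB$ is its dilate by the factor $u$ about that point.

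Throughout, $n\ge2$, $0\le d<n$, $0<\gamma\le1$, and $0<\varepsilon,\delta\le1/2$. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, may depend on $d$ and $\gamma$ but on nothing else. When $d=0$, matrices with $d$ columns are empty and the terms containing them vanish. We fix
$$t=\lceil 8(d+1)/\gamma\rceil .$$

A pair $(\nu,\Gamma)$ is an *estimate* of $F_i$ if
$$\tfrac18\Sigma_i\preceq\Gamma\preceq8\Sigma_i\quad\text{and}\quad|\Sigma_i^{-1/2}(\nu-\mu_i)|\le10 .$$

We treat linear algebra over the reals as exact. "Polynomial time" allows the usual polynomial dependence on the bit size of the data.

## 2. The principal seminorm

In this section we construct a seminorm that takes the place of the SVD subspace of [16]. The results here hold for arbitrary sets of points.

Consider linear functionals $\tilde{\mathsf E}$ on the forms of degree $2t$ in $v\in\mathbb R^n$ that are nonnegative on squares and satisfy $\tilde{\mathsf E}|v|^{2t}=1$. Let $\mathcal P$ be the set of all polynomials
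$$P(z)=\tilde{\mathsf E}(v\cdot z)^{2t}.$$
This is a compact convex set, described by a semidefinite program of size $n^{O(t)}$. It contains $(v\cdot z)^{2t}$ for each unit vector $v$. The matrix $M_P=\tilde{\mathsf E}\,v^{\otimes t}(v^{\otimes t})^T$ is positive semidefinite with trace 1. Therefore
$$P(z)=\langle M_P,z^{\otimes2t}\rangle,\qquad\|M_P\|_F\le1,\qquad0\le P(z)\le|z|^{2t}.\tag{2}$$

The function $\|z\|_P=P(z)^{1/(2t)}$ is a seminorm. Indeed, for $0<\lambda<1$ the binary form $\lambda^{1-2t}a^{2t}+(1-\lambda)^{1-2t}b^{2t}-(a+b)^{2t}$ is nonnegative, and hence a sum of squares. So $P(y+z)\le\lambda^{1-2t}P(y)+(1-\lambda)^{1-2t}P(z)$, and optimizing $\lambda$ gives the triangle inequality.

The next theorem says that one ball of one such seminorm controls all directions at once.

**Theorem 1.** *Given a finite nonempty multiset $Y\subset\mathbb R^n$ and $r>0$, one can find in polynomial time a $P\in\mathcal P$ such that, for every unit vector $v$,*
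$$\sum_{y\in Y,\ \|y\|_P\le r}(v\cdot y)^{2t}\le3r^{2t}|Y|.$$

We call $\|\cdot\|_P$ a *principal seminorm* of $Y$ at radius $r$.

*Proof.* Scale so that $r=1$, and let $\omega=1/\max(1,\max_y|y|^{2t})$. By semidefinite programming, find a $P\in\mathcal P$ that minimizes
$$\Phi(P)=\sum_{y\in Y}\max(0,\,2-P(y))$$
to within $\omega$. Put $Q(z)=(v\cdot z)^{2t}$ and $P'=(1-\omega)P+\omega Q$.

If $P(y)\le1$, then $P'(y)\le2$, so passing from $P$ to $P'$ changes the term of $y$ by $\omega(P(y)-Q(y))\le\omega(1-Q(y))$. By convexity, every other term increases by at most $2\omega$. Thus
$$-\omega\le\Phi(P')-\Phi(P)\le2\omega|Y|-\omega\sum_{P(y)\le1}Q(y).\qquad∎$$

As a first application, we locate a narrow set among arbitrary other points. For a multiset $S$ and $\rho>0$, the procedure $\mathrm{LOCATE}(S,\rho)$ computes a principal seminorm of the $|S|^2$ differences $x-y$, $x,y\in S$, at radius $4\rho$. It picks $z\in S$ uniformly at random and returns the mean of
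$$S'=\{x\in S:\|x-z\|_P\le2\rho\}.$$
An error bound of the following kind is due to Kothari and Steinhardt [17], and the use of differences of pairs comes from [10]. We include a short proof.

**Lemma 2.** *Let $G\subseteq S$ with $|G|\ge\alpha|S|$, and let $b\in\mathbb R^n$. Suppose that for every $P\in\mathcal P$, at least three quarters of the points $x\in G$ satisfy $\|x-b\|_P\le\rho$. Then with probability at least $3\alpha/4$, the output $a$ of $\mathrm{LOCATE}(S,\rho)$ satisfies $|a-b|\le13\rho\alpha^{-1/t}$.*

*Proof.* With the stated probability, $\|z-b\|_P\le\rho$. In that case $S'$ contains three quarters of $G$. All differences of points in $S'$ have seminorm at most $4\rho$. For a unit vector $v$ parallel to $b-a$, Jensen's inequality and Theorem 1 give
$$\sum_{x\in S'}(v\cdot(x-a))^{2t}\le\frac1{|S'|}\sum_{x,y\in S'}(v\cdot(x-y))^{2t}\le\frac{4(4\rho)^{2t}|S|}{\alpha}.$$
At least half of the points of $G$ lie in $S'$ and also satisfy $|v\cdot(x-b)|\le\rho$. Hence $|a-b|\le\rho+4\rho(8/\alpha^2)^{1/(2t)}$. ∎

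## 3. An iterative algorithm

The algorithm first builds a list of convex sets, and then uses the list to remove one component at a time. Its parameters are
$$\xi=\frac{\eta\varepsilon^4}{1000},\qquad\beta_0=\frac\xi\varepsilon,\qquad\beta_1=\frac{9\beta_0}{\varepsilon},\qquad K_q=\Big(\frac{C_1}\varepsilon\Big)^{2^q},\qquad\Lambda=C_2\log\frac1\varepsilon,$$
$$T=\big\lceil(n/\varepsilon)^{C_3}\log(1/\delta)\big\rceil,\qquad m=\big\lceil(n/\varepsilon)^{C_4}\log(1/\delta)\big\rceil .$$
Here $\eta<1$ is the absolute constant of Lemma 8, and $C_1,\dots,C_4$ are large constants chosen in this order. Let $q_0$ be the least $q\ge0$ with $K_q\ge C_1\sqrt n$. A *batch* consists of $m$ samples. Every sample or batch that the algorithm draws is fresh.

**Sketches and bodies.** A *sketch* is a point $a$ together with a matrix $H=J+s^2I$, where $s>0$ and $J\succeq0$ has rank at most $d$. It is a guess at the position and shape of a component.

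Let $\Pi$ be the orthogonal projection onto the kernel of $J$. Draw a batch $S$ and compute a principal seminorm of $\{\Pi(x-a):x\in S\}$ at radius $\Lambda s$. The *body* of the sketch is
$$B=\Big\{x:\ |H^{-1/2}(I-\Pi)(x-a)|\le\frac\Lambda3,\quad\|\Pi(x-a)\|_P\le\frac{\Lambda s}3\Big\}.\tag{3}$$
It is convex and symmetric about $a$. It need not be bounded.

**Tests.** Let $\hat F$ be the empirical distribution of a batch. A body $B$ *cuts* a set $E$ at level $\beta$ if
$$\hat F(E\cap(3B\setminus B))\le2\beta\quad\text{and}\quad\hat F(E\cap B)\ge\varepsilon/2 .$$
It *splits* $E$ at that level if, in addition, $\hat F(E\setminus B)\ge\varepsilon/2$.

**ALGORITHM.**

*Phase I.* Start with an empty list $\mathcal L$, and perform the following trial $T$ times.

1. Draw samples $p_0,\dots,p_d$ and $x$. Let $\ell$ be the distance from $x$ to the affine hull of the $p_l$. Set $\hat\tau=2^{3-u}\ell$, where $u$ is a uniformly random integer in $[0,\log_2(8C_1\sqrt n)]$.
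2. For $K=K_{q_0},K_{q_0-1},\dots,K_0$:
   - Let $\Pi$ project onto the orthogonal complement of $\operatorname{span}(p_0,\dots,p_d)$.
   - For $l=0,\dots,d$, draw a batch $S$ and set $a_l=\mathrm{LOCATE}(\Pi S,\,K^{(d+1)/t}\hat\tau)$.
   - Let $U=\operatorname{span}(p_0,\dots,p_d,a_0,\dots,a_d)$. Replace $p_0,\dots,p_d$ by the projections onto $U$ of $d+1$ new samples.
3. Let $M$ have columns $p_1-p_0,\dots,p_d-p_0$. Add to $\mathcal L$ the body of the sketch given by $a=p_0$, $J=MM^T$, $s=\varepsilon^{-\gamma/4}\hat\tau$.

*Phase II.* Start with $R=\mathbb R^n$, and repeat at most $\lfloor1/\varepsilon\rfloor$ times.

4. Draw a batch for the tests. Retain each set $E=R\cap B$ such that $B\in\mathcal L$ cuts $R$ at level $\beta_0$ and no body in $\mathcal L$ splits $E$ at level $\beta_1$. If none is retained, stop.
5. For each retained $E$, draw a batch and apply the robust estimator of Lemma 8 to the points that fall in $E$. Among the resulting pairs $(\nu,\Gamma)$, choose one with the least $\lambda_{d+1}(\Gamma)$.
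6. Form a sketch with $a=\nu$ and $s^2=\lambda_{d+1}(\Gamma)$, where $H$ is obtained from $\Gamma$ by raising all smaller eigenvalues to $s^2$. Compute its body $B$. Output $(\nu,\Gamma)$ and the cell $R\cap B$, and replace $R$ by $R\setminus B$.

The output pairs define a classifier through Fisher's linear discriminant. A point $x$ receives the label $i$ if
$$(\nu_i-\nu_j)^T(\Gamma_i+\Gamma_j)^{-1}\Big(x-\frac{\nu_i+\nu_j}2\Big)>0\quad\text{for all }j\ne i.\tag{4}$$
To classify a given sample, we run the algorithm on each half and apply (4) to the other half. The two sets of labels are then matched as described in section 4.4.

**Theorem 3.** *For every $d$ and $\gamma$ there is a constant $C$ with the following property. Suppose we have $N\ge(n/\varepsilon)^C\log^2(1/\delta)$ independent samples from a mixture of logconcave distributions in $\mathbb R^n$ with weights at least $\varepsilon$. Suppose that each pair of components satisfies (1) for some unit vector $v$. Then with probability at least $1-\delta$, the algorithm finds the number of components and classifies all $N$ samples correctly. It runs in polynomial time, with an exponent depending only on $d$ and $\gamma$.*

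We will deduce Theorem 3 from a second guarantee, in which the means need not be separated. It applies, for example, to sufficiently long needles that cross at their centers.

**Theorem 4.** *For every $d$ and $\gamma$ there is a constant $C'$ with the following property. Let $F$ be a logconcave mixture with weights at least $\varepsilon$. Suppose that for each ordered pair $i\ne j$ with $\tau_i\le8\tau_j$, there is a unit vector $v$ such that*
$$F_j\Big\{x:\ |v\cdot(x-\mu_i)|\le C'\Big(\varepsilon^{-\gamma}\tau_i+\sigma_{i,v}\log\frac1\varepsilon\Big)\Big\}\le\frac\xi2 .\tag{5}$$
*The algorithm uses $(n/\varepsilon)^{O(1)}\log^2(1/\delta)$ samples and polynomial time. With probability at least $1-\delta$ it produces exactly $k$ outputs, one for each $F_i$. The output for $F_i$ consists of an estimate of $F_i$ and a cell of $F_i$-measure at least $1-\varepsilon^3$. The cells are disjoint.*

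Since the algorithm finds $k$, it distinguishes a separated mixture from a single Gaussian. Our last theorem limits the power of low-degree polynomials for that task. Such a bound is standard evidence of hardness [19], but it is not a lower bound for all algorithms.

**Theorem 5.** *Fix $d$, $\gamma$, $\delta$, a positive integer $p<1/(2\gamma)$, and $c>0$. For large $n$ and $\varepsilon=(\log n)^{-4p}$, there is a random mixture of three logconcave distributions, with weights at least $\varepsilon$, such that the following hold.*

(a) *The mixture satisfies (1) whenever $N$ is bounded by a fixed polynomial in $n$.*

(b) *Let $f$ be a polynomial of degree $n^{o(1)}$ in $N\le n^{p+1-c}$ samples, with mean 0 and variance 1 when the samples are standard Gaussian. Then the expectation of $f$ on samples from the random mixture is $o(1)$.*

In this sense the exponent of $n$ in Theorem 3 has to be at least $1/(2\gamma)$.

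## 4. Analysis

### 4.1. Preliminaries

Affine images of logconcave distributions are logconcave. Parts (a)–(c) of the next lemma are from [22, section 5]. Part (d) is the inequality of Lovász and Simonovits [21]; see [14] for this form.

**Lemma 6.** *Let $X$ have a logconcave distribution $G$ with mean $\mu$.*

(a) *For $u>1$, $\Pr\big(|X-\mu|>u(\mathsf E|X-\mu|^2)^{1/2}\big)\le e^{1-u}$.*

(b) *If $G$ is a distribution on the line with variance $\sigma^2$, its density is at most $1/\sigma$.*

(c) *If $G$ has mean zero and identity covariance in $\mathbb R^d$, its density is at least $2^{-8d}$ on the ball of radius $1/9$ about the origin.*

(d) *If $B$ is convex and symmetric about some point, then $1-G(uB)\le(1-G(B))^{(u+1)/2}$ for $u\ge1$.*

Storozhenko [24, Theorem 1.3 and Corollary 1.5] proved that there is an absolute constant $C_0$ for which
$$(C_0t)^{2t}(v^T\Sigma v)^t-\mathsf E(v\cdot(X-\mu))^{2t}$$
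is a sum of squares in $v$, whenever $X$ is logconcave with mean $\mu$ and covariance $\Sigma$. If $\Sigma\preceq\sigma^2I$, then $\sigma^{2t}|v|^{2t}-(v^T\Sigma v)^t$ is also a sum of squares, since $\Sigma^{\otimes t}\preceq\sigma^{2t}I$. This gives the following lemma.

**Lemma 7.** *If $X$ is logconcave with mean $\mu$ and covariance at most $\sigma^2I$, then $\mathsf EP(X-\mu)\le(C_0t\sigma)^{2t}$ for every $P\in\mathcal P$.*

We also need the robust estimator of Kothari and Steurer [18].

**Lemma 8.** *There are an absolute constant $\eta\in(0,1)$ and a polynomial-time algorithm with the following property. Given $n^{O(1)}\log(2/\delta')$ samples from a distribution within total variation distance $\eta$ of a logconcave density $G$, it returns an estimate of $G$ with probability at least $1-\delta'$.*

*Proof.* We use the estimator as stated in [24, Corollary 1.6], with moments of order four. For small enough $\eta$, it takes $n^{O(1)}$ samples of $G$, of which a fraction $2\eta$ may have been replaced arbitrarily. With probability $0.9$ it returns $(\nu,\Gamma)$ with
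$$\Sigma/2\preceq\Gamma\preceq2\Sigma,\qquad|\Sigma^{-1/2}(\nu-\mu)|\le1 .$$
By coupling, it succeeds on our samples with probability at least $0.8$.

Run it $O(\log(2/\delta'))$ times. With probability $1-\delta'$, a majority of the runs succeed. Return an output $(\nu,\Gamma)$ that satisfies $\Gamma/4\preceq\Gamma'\preceq4\Gamma$ and $|\Gamma^{-1/2}(\nu-\nu')|\le3$ for a majority of the outputs $(\nu',\Gamma')$. Every successful output qualifies. Every output that qualifies is related in this way to a successful one, and is therefore an estimate. ∎

### 4.2. Sample properties

Here we show that a trial has an inverse polynomial chance of describing any given component. No separation is used. Fix a component $F_i$ and drop the index from $\mu_i,\Sigma_i,\tau_i$. We say that a sketch *fits* $F_i$ if
$$\mathsf E_{F_i}(X-a)(X-a)^T\preceq\kappa H\quad\text{and}\quad H\preceq\kappa(\Sigma+\varepsilon^{-\gamma/2}\tau^2I).\tag{6}$$
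The constant $\kappa\ge808$ is chosen after $C_1$ and before $C_2$.

Separating the top $d$ eigenvectors of $\Sigma$ from the others, write a sample of $F_i$ as
$$X=\mu+AZ+W .$$
Here $A$ is an $n\times d$ matrix with $AA^T\preceq\Sigma$. The vectors $Z\in\mathbb R^d$ and $W\in\mathbb R^n$ are logconcave with mean zero, and their covariances are $I$ and at most $\tau^2I$, respectively. They need not be independent.

Put $z_0=0$ and $z_l=e_l/20$ for $1\le l\le d$, where $e_l$ is the $l$th coordinate vector. By Lemma 6(c),
$$\Pr(|Z-z_l|\le h)=\Omega(h^d)\qquad\text{for }0<h\le1/20.\tag{7}$$

We call $(p_0,\dots,p_d)$ a *$K$-frame* if there are $y_0,\dots,y_d\in\mathbb R^d$ with
$$|y_l-z_l|\le\frac1{80(d+1)}\quad\text{and}\quad|p_l-\mu-Ay_l|\le K\tau .$$
Let $M$ and $\Theta$ have columns $p_l-p_0$ and $y_l-y_0$, respectively, for $1\le l\le d$. Then $\|\Theta-I/20\|\le1/40$, and so
$$\|\Theta\|\le1,\qquad\|\Theta^{-1}\|\le40,\qquad\|M-A\Theta\|=O(K\tau).\tag{8}$$
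Setting $\theta=\Theta^{-1}(Z-y_0)$, we obtain
$$X=p_0+M\theta+W+e,\qquad|\theta|=O(1+|Z|),\qquad|e|=O(K\tau(1+|Z|)).\tag{9}$$

The implied constants in the next two lemmas do not depend on $C_1$.

**Lemma 9.** *Let $U$ be a subspace, and let $\Pi'$ project onto $U^\perp$. Suppose that $|\Pi'\mu|\le K\tau$ and $\|\Pi'A\|\le K\tau$. With probability $\Omega(\varepsilon^{d+1})$, the projections onto $U$ of $d+1$ fresh samples of $F$ form an $O(K+\sqrt{\dim U})$-frame.*

*Proof.* We have $\mathsf E|(I-\Pi')W|^2\le\tau^2\dim U$. By (7) and Markov's inequality, with probability $\Omega(\varepsilon)$ the $l$th sample comes from $F_i$ and satisfies
$$|Z-z_l|\le\frac1{80(d+1)},\qquad|(I-\Pi')W|=O(\tau\sqrt{\dim U}).$$
Its projection onto $U$ differs from $\mu+AZ$ by $(I-\Pi')W-\Pi'(\mu+AZ)$. Take $y_l=Z$, and use the independence of the samples. ∎

**Lemma 10.** *Suppose that $\tau\le\hat\tau\le2\tau$, and that the iteration of step 2 with parameter $K$ begins with a $K$-frame. With probability at least $K^{-O(1)}$, it ends with an $O(K^{\gamma/4})$-frame.*

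*Proof.* Since $\Pi M=0$, (8) gives $\|\Pi A\|=O(K\tau)$. Fix $l$, and put $b_l=\Pi(\mu+Az_l)$. We will show that $a_l$ has a fair chance of being close to $b_l$.

Let $G$ consist of the points of the batch $S$ that come from $F_i$ and have $|Z-z_l|\le1/K$. By (7) and $K\ge C_1/\varepsilon$, we have $\mathsf E|G|\ge2\alpha m$, where $\alpha$ is a constant multiple of $K^{-(d+1)}$. Since $K\le\max(C_1/\varepsilon,C_1^2n)$, a large $C_4$ ensures that $\alpha m\ge8$. By Chebyshev's inequality, $|G|\ge\alpha m$ with probability at least $3/4$.

For $x\in S$, let $\zeta_x=\Pi W$ if $x$ comes from $F_i$, and $\zeta_x=0$ otherwise. By (2),
$$\sup_{P\in\mathcal P}\frac1m\sum_{x\in S}P(\zeta_x)\le\sup_{P\in\mathcal P}\mathsf EP(\zeta)+\Big\|\frac1m\sum_{x\in S}\zeta_x^{\otimes2t}-\mathsf E\zeta^{\otimes2t}\Big\|_F .$$
The first term on the right is $O(\tau^{2t})$ by Lemma 7. The second has expectation at most $(\mathsf E|\zeta|^{4t}/m)^{1/2}$, which is $O(\tau^{2t})$ by Lemma 6(a) and $m\ge n^{2t}$. So the left side is $O(\tau^{2t})$ with probability at least $3/4$.

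Assume that both events occur, and let $\rho=K^{(d+1)/t}\hat\tau$. For $x\in G$ and $P\in\mathcal P$,
$$\|\Pi x-b_l\|_P\le|\Pi A(Z-z_l)|+\|\zeta_x\|_P\le O(\tau)+\|\zeta_x\|_P .$$
For large $C_1$ the term $O(\tau)$ is at most $\rho/2$. The number of points with $\|\zeta_x\|_P>\rho/2$ is $O(mK^{-2(d+1)})$, which for large $C_1$ is at most $\alpha m/4$. Lemma 2 therefore applies to $\Pi G\subseteq\Pi S$. Altogether, with probability $\Omega(\alpha)$,
$$|a_l-b_l|=O(K^{2(d+1)/t}\tau)=O(K^{\gamma/4}\tau).$$

The calls to LOCATE are independent, so this holds for all $l$ with probability $\Omega(\alpha^{d+1})$. Both $a_l$ and $\mu+Az_l-b_l$ lie in $U$. Hence each point $\mu+Az_l$ is within $O(K^{\gamma/4}\tau)$ of $U$. By the choice of the $z_l$, the same bound holds for $\mu$ and for each column of $A$. Since $\dim U\le2d+2$ and $\varepsilon\ge1/K$, Lemma 9 completes the proof. ∎

**Lemma 11.** *With probability at least $(\varepsilon/n)^{O(1)}$, the sketch formed in step 3 fits $F_i$.*

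*Proof.* Apply Lemma 9 with $U=\mathbb R^n$. With probability $\Omega(\varepsilon^{d+1})$, the points $p_l$ of step 1 form an $O(\sqrt n)$-frame, and hence a $K_{q_0}$-frame. Condition on this, and on the event that $x$ comes from $F_i$.

By (9), $\ell\le|W+e|$. So $\ell\le C_1\sqrt n\,\tau$ with probability at least $3/4$. The span of the top $d+1$ eigenvectors of $\Sigma$ contains a unit vector $v$ with $M^Tv=0$. It satisfies $\sigma_{i,v}\ge\tau$ and $\ell\ge|v\cdot(x-p_0)|$. By Lemma 6(b), $\ell\ge\tau/8$ with probability at least $3/4$. When both bounds hold, one of the $O(\log n)$ values of $u$ gives $\tau\le\hat\tau\le2\tau$.

Now apply Lemma 10 repeatedly. For large $C_1$ and $q\ge1$, an $O(K_q^{\gamma/4})$-frame is a $K_{q-1}$-frame, because $K_{q-1}=\sqrt{K_q}$. All the iterations succeed with probability at least
$$\Big(\prod_{q\le q_0}K_q\Big)^{-O(1)}\ge(K_{q_0}^2)^{-O(1)}\ge(\varepsilon/n)^{O(1)}.$$
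The last one produces an $O(\varepsilon^{-\gamma/4})$-frame. For every unit vector $v$, (9) and (8) then give
$$\mathsf E(v\cdot(X-p_0))^2=O(|M^Tv|^2+s^2),\qquad|M^Tv|\le\sigma_{i,v}+O(\varepsilon^{-\gamma/4}\tau).$$
Since $s\le2\varepsilon^{-\gamma/4}\tau$, these imply (6) for a large constant $\kappa$. ∎

### 4.3. Proof of Theorem 4

In this section, "with high probability" means with probability at least $1-\delta'$, where $\delta'=\delta\varepsilon/(20T^2)$. Note that $\log(1/\delta')=O(\log(n/\varepsilon)+\log(1/\delta))$.

We say that a body $B$ is *good* for $i$ if
$$F_i(B)\ge1-\xi,\qquad F_j(3B)\le\xi\quad\text{for all }j\ne i\text{ with }\tau_i\le8\tau_j .$$
Nothing is required of components much thinner than $F_i$. The proof rests on two lemmas. The first produces good bodies.

**Lemma 12.** *If a sketch fits $F_i$, then with high probability its body is good for $i$.*

*Proof.* The matrix $H$ commutes with $\Pi$ and equals $s^2I$ on the range of $\Pi$. For $X\sim F_i$, (6) gives
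$$\mathsf E|H^{-1/2}(I-\Pi)(X-a)|^2\le\kappa d .$$
The vector $\Pi(X-a)$ has covariance at most $\kappa s^2I$ and a mean of length at most $\sqrt\kappa\,s$. By Lemma 7, $\mathsf E\|\Pi(X-a)\|_P=O(s)$ for every $P\in\mathcal P$.

By Markov's inequality there is a constant $c_1$, independent of $C_2$, such that $F_i((c_1/\Lambda)B)\ge1/2$. For large $C_2$, Lemma 6(d) yields
$$1-F_i(B)\le2^{-\Lambda/(2c_1)}\le\xi .$$

Next let $j\ne i$ satisfy $\tau_i\le8\tau_j$, and take $v$ from (5). For $x\in3B$, (3) and (6) give
$$|v\cdot(I-\Pi)(x-a)|+|v\cdot(a-\mu_i)|\le(\Lambda+\sqrt\kappa)\sqrt{v^THv}=O\Big(\sigma_{i,v}\log\frac1\varepsilon+\varepsilon^{-\gamma/2}\tau_i\Big).$$
Put $g=C'\varepsilon^{-\gamma}\tau_i/2$. For large $C'$, every point of $3B$ outside the slab in (5) therefore belongs to
$$D_j=\{x:\ \|\Pi(x-a)\|_P\le\Lambda s,\quad|v\cdot\Pi(x-a)|\ge g\}.$$

By (6), $s^2=\lambda_{d+1}(H)\le2\kappa\varepsilon^{-\gamma/2}\tau_i^2$, and so $\Lambda s=O(\varepsilon^{-\gamma/2}\tau_i)$. By Theorem 1, the fraction of the batch that lies in $D_j$ is at most
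$$3\Big(\frac{\Lambda s}g\Big)^{2t}\le\Big(\frac{O(1)}{C'}\Big)^{2t}\varepsilon^{\gamma t}\le\frac{\varepsilon\xi}4 .$$
The last step uses $\gamma t\ge8$ and a large $C'$.

In the definition of $D_j$, only $P$ depends on the batch. As $P$ varies, these sets are intersections of one fixed set with sublevel sets of polynomials of degree at most $2t$. They form a class of VC dimension at most $(n+1)^{2t}$. By the Vapnik–Chervonenkis theorem, for large $C_4$ their empirical and true measures differ by at most $\varepsilon\xi/4$, simultaneously for all $j$, with high probability. Then $F(D_j)\le\varepsilon\xi/2$, so $F_j(D_j)\le\xi/2$. Adding (5) gives $F_j(3B)\le\xi$. ∎

The second lemma shows that the tests are reliable for all bodies, good or not. Call a set $E$ *$\beta$-clean* if each $F_j(E)$ is either at most $\beta$ or at least $1-\beta$. The components of the second kind are the *members* of $E$.

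**Lemma 13.** *Let $E$ be $\beta$-clean, where $\beta\in\{\beta_0,\beta_1\}$. Suppose that $|\hat F-F|\le\xi$ on the sets being tested.*

(a) *If $B$ cuts $E$ at level $\beta$, then $E\cap B$ is $(9\beta/\varepsilon)$-clean and has at least one member. All its members are members of $E$.*

(b) *If $B$ splits $E$ at level $\beta$, then $E$ has at least two members.*

(c) *Let $i$ be the thinnest member of $E$, and let $B$ be good for $i$. Then $B$ cuts $E$ at level $\beta$, and $i$ is the only member of $E\cap B$. If $E$ has another member, then $B$ splits $E$.*

*Proof.* Suppose that $B$ cuts $E$. Let $j$ be a member of $E$, and put $\pi=F_j(B)$. Lemma 6(d) with $u=3$ gives $F_j(3B)\ge1-(1-\pi)^2$. Hence
$$\pi(1-\pi)\le F_j(3B\setminus B)\le\frac{3\beta}{\varepsilon}+\beta\le\frac{4\beta}\varepsilon ,$$
and $\min(\pi,1-\pi)\le8\beta/\varepsilon$. It follows that $E\cap B$ and $E\setminus B$ are both $(9\beta/\varepsilon)$-clean, and that their members partition those of $E$. If one of these two sets has no member, its empirical measure is at most $9\beta/\varepsilon+\xi<\varepsilon/2$. This proves (a) and (b).

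In (c), the set $E\cap(3B\setminus B)$ has measure at most $\xi$ under each member of $E$, and at most $\beta$ under each nonmember. Its empirical measure is therefore at most $2\beta$. Moreover $F_i(E\cap B)\ge1-2\beta$, while $F_j(E\setminus B)\ge1-2\beta$ for every other member $j$. Since $\varepsilon(1-2\beta)-\xi\ge\varepsilon/2$, the claims follow. ∎

We return to Theorem 4. The trials are independent and $k\le1/\varepsilon$. By Lemmas 11 and 12, for large $C_3$ the list $\mathcal L$ contains a good body for every component with probability at least $1-\delta/2$. Assume that it does.

We show by induction that each round of Phase II finds a new component, and that after $r$ rounds
$$F_i(R)\le\xi\ \text{ if $i$ has been found},\qquad F_j(R)\ge1-r\xi\ \text{ if $j$ has not}.\tag{10}$$
By (10), $R$ is $\beta_0$-clean, and its members are the components not yet found. The sets that may be tested in a round are determined before its test batch is drawn. By Hoeffding's inequality, each of them satisfies $|\hat F-F|\le\xi$ with high probability.

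If all components have been found, Lemma 13(a) shows that no body cuts $R$, and the algorithm stops.

Otherwise, let $j^*$ be the thinnest remaining component. By Lemma 13(a), every retained set is $\beta_1$-clean and has a member, and all its members are remaining components. It cannot have two members, since by Lemma 13(c) a body in $\mathcal L$ would split it. Conversely, a good body for $j^*$ cuts $R$ and gives a set whose only member is $j^*$. By Lemma 13(b), this set is retained.

Let $E$ be a retained set with member $i$. The conditional distribution of $F$ on $E$ is within total variation distance
$$\beta_1+\frac{\beta_1}{\varepsilon(1-\beta_1)}\le\eta$$
of $F_i$. With high probability, at least $\varepsilon m/2$ points of the batch in step 5 fall in $E$. Given this, Lemma 8 returns an estimate of $F_i$ with high probability.

The pair chosen in step 5 is thus an estimate of some remaining component $i$. Comparing it with the estimate of $F_{j^*}$, we get
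$$\tau_i^2/8\le\lambda_{d+1}(\Gamma)\le8\tau_{j^*}^2 .$$
So $\tau_i\le8\tau_j$ for every remaining $j$. The sketch in step 6 fits $F_i$, because
$$\mathsf E_{F_i}(X-\nu)(X-\nu)^T\preceq101\Sigma_i\preceq808H,\qquad H\preceq\Gamma+s^2I\preceq8(\Sigma_i+\tau_i^2I).$$
By Lemma 12, its body $B$ is good for $i$ with high probability. This restores (10), and gives $F_i(R\cap B)\ge1-k\xi\ge1-\varepsilon^3$.

Each round uses at most $8T^2$ events of high probability, so Phase II fails with probability at most $\delta/2$. The algorithm draws $O(T(q_0+1/\varepsilon))$ batches, and each of its steps takes polynomial time. ∎

### 4.4. Proof of Theorem 3

Put $L=\log(N/\delta)$, so that $L\ge\log(1/\varepsilon)$. We first check (5). If $\tau_i\le8\tau_j$, then $\tau_i\le8\min(\tau_i,\tau_j)$. For $C\ge8C'$, condition (1) places the slab in (5) at distance at least $CL\sigma_{j,v}$ from $\mu_j$ along $v$. By Lemma 6(a), its $F_j$-measure is at most $e^{1-CL}$, which is at most $\xi/2$ for large $C$.

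Apply Theorem 4 to each half of the sample, with $\delta/4$ in place of $\delta$. With probability at least $1-\delta/2$, each run returns exactly one estimate of each component.

For two estimates $(\nu,\Gamma)$ and $(\nu',\Gamma')$, define
$$h=|(\Gamma+\Gamma')^{-1/2}(\nu-\nu')|=\max_{v\ne0}\frac{|v\cdot(\nu-\nu')|}{\sqrt{v^T(\Gamma+\Gamma')v}} .$$
If they estimate the same component, then $h\le40$. If they estimate different components, the vector in (1) gives $h\ge(CL-10)/3$. So the labels of the two runs are matched correctly by pairing the estimates with $h\le40$.

Now condition on one successful run. Let $X\sim F_i$ be a point of the other half, which is independent of that run. Fix $j\ne i$, let $h$ be as above for the estimates of $F_i$ and $F_j$, and put $u=(\Gamma_i+\Gamma_j)^{-1}(\nu_i-\nu_j)$. The left side of (4) equals
$$u\cdot(X-\mu_i)+u\cdot(\mu_i-\nu_i)+h^2/2 .$$
Since $u^T\Sigma_iu\le8h^2$, the first term has standard deviation at most $3h$, and the second has absolute value at most $30h$. Thus (4) can fail only if $u\cdot X$ is at least $h/6-10$ standard deviations from its mean. For large $C$ this number exceeds $4L$, and by Lemma 6(a) the probability is at most $e^{1-4L}$.

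There are at most $Nk\le N^2$ choices of a point and an index $j$, and $N^2e^{1-4L}\le\delta/2$. ∎

### 4.5. Proof of Theorem 5

We use the hidden-direction construction of Diakonikolas, Kane, and Stewart [13]. A related statistical query bound, for mixtures of many Gaussians, is proved in [12].

Let $\phi$ be the density of a standard Gaussian variable $G$. Let $b=c_p\varepsilon^{-1/(2p)}=c_p\log^2n$, where $c_p>0$ is small and $n$ is so large that $b\ge1$ and $\varepsilon\le1/4$. The functions $x^{2l}\phi(x)$, $0\le l\le p$, are linearly independent on $(0,1)$. Hence there are smooth even functions $\psi_0,\dots,\psi_p$, supported in $[-1,1]$, such that $\int x^{2l}\psi_j\phi$ is 1 for $l=j$ and 0 otherwise. Put
$$\psi=\frac{2\varepsilon}{1-2\varepsilon}\sum_{l=0}^p\big(\mathsf EG^{2l}-\mathsf E(G+b)^{2l}\big)\psi_l .$$
The coefficients are $O(\varepsilon b^{2p})$. For small $c_p$ we therefore have $|\psi|,|\psi'|,|\psi''|\le1/10$. Then $(1+\psi)\phi$ is a probability density with variance at most 1. It is logconcave, since the second derivative of its logarithm is at most $-1+1/9$. By construction and symmetry, the mixture
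$$g(x)=(1-2\varepsilon)(1+\psi(x))\phi(x)+\varepsilon\phi(x-b)+\varepsilon\phi(x+b)$$
has the same first $2p+1$ moments as $\phi$.

Choose a unit vector $v$ uniformly at random. Let $F$ be the product of $g$ along $v$ and the standard Gaussian on $v^\perp$. Its three components have $\tau_i=1$ and $\sigma_{i,v}\le1$, and their means are at least $b$ apart along $v$. Both $\varepsilon^{-\gamma}=(\log n)^{4p\gamma}$ and $\log(N/\delta)$ are $o(b)$. This proves (a).

For (b), let $\hat g_l$ be the expectation under $g$ of the $l$th normalized Hermite polynomial. Then $\hat g_0=1$, and $\hat g_l=0$ for $1\le l\le2p+1$. For all $l\ge1$,
$$|\hat g_l|\le\frac1{10}+\frac{2\varepsilon b^l}{\sqrt{l!}}\le b^l .$$
Let $f$ have degree $D$, and let $v'$ be an independent copy of $v$. Expanding the likelihood ratio in Hermite polynomials and applying the Cauchy–Schwarz inequality gives
$$(\mathsf Ef)^2\le\sum_{1\le l_1+\dots+l_N\le D}\mathsf E(v\cdot v')^{l_1+\dots+l_N}\prod_{j=1}^N\hat g_{l_j}^2 .$$
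A nonzero term of total degree $l$ has at most $l/(2p+2)$ nonzero indices. So there are at most $2^lN^{l/(2p+2)}$ such terms. Also $|\mathsf E(v\cdot v')^l|\le(l/n)^{l/2}$. Therefore
$$(\mathsf Ef)^2\le\sum_{l\ge1}\Big(2b^2N^{1/(2p+2)}\sqrt{D/n}\Big)^l=o(1).\qquad∎$$

## 5. Concluding remarks

We have shown that logconcave mixtures can be classified exactly, in time polynomial in $n$, $k$, and $1/\varepsilon$, at a separation that does not grow with the largest variance of any component. This is a partial answer to the question in [16]. The term $\varepsilon^{-\gamma}\min(\tau_i,\tau_j)$ remains, and Theorem 5 and [13] suggest that a polynomial-time algorithm needs some term of this kind.

We have not optimized the exponents, and $d$ must be fixed for the running time to be polynomial. It would be interesting to know whether the exponents of $n$ and $1/\varepsilon$ can be made independent of $d$. Our condition is stated in terms of the smallest weight, as in [16]. We do not know whether $\varepsilon$ can be replaced in (1) by $\min(w_i,w_j)$, in the manner of [1].
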